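# Optimal Block Sizes for SDP-based Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programming (SDP) can certify quadratic properties of neural networks, but it requires a large linear matrix inequality (LMI). For the DeepSDP framework and networks of width $n$, Xue, Lindemann, and Alur used chordal sparsity to replace this LMI by equivalent ones of size at most $3n+1$. Size $2n+1$ is known to suffice for specifications on the output alone. For dense data, no chordal extension improves these numbers. We show that one can do better by decomposing along subspaces, one neuron at a time. The resulting program, *Sweep-DeepSDP*, is equivalent to DeepSDP. With the usual neuron-wise abstractions, its LMIs have size at most $n+r+2$, where $r\le n$ is the rank of the input-output coupling in the specification. We then prove that $n+r+2$ is optimal among all semidefinite representations of the feasible set, however many constraints and auxiliary variables they use. For $r<n$, almost every sufficiently deep ReLU network attains this bound for some specification. Finally, we disprove the conjecture that the double decomposition Chordal-DeepSDP-2 is lossless.

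## I. Introduction

A neural network used in a safety-critical system should come with guarantees that hold over its whole input domain. Given a network $f:\mathbb R^{n_1}\to\mathbb R^m$ and an input set $\mathcal X$, the *safety verification* problem asks whether every pair $(x,f(x))$ with $x\in\mathcal X$ meets a given specification. The DeepSDP framework [1] treats quadratic specifications by searching for multipliers that satisfy one LMI. This LMI has a row for every neuron, which limits the networks that can be handled.

Xue, Lindemann, and Alur [2] proved that DeepSDP is equivalent to a program, Chordal-DeepSDP, in which each LMI involves two adjacent layers and the last hidden layer. If every layer has at most $n$ neurons, the LMIs have size at most $3n+1$. They conjectured that a further decomposition, Chordal-DeepSDP-2, is also lossless, and they noted that neither program splits a wide layer.

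We ask how small the LMIs of an equivalent program can be. The answer depends on the *coupling rank* $r$, the rank of the bilinear term through which the specification links the input to the last hidden layer. One always has $r\le\min(n_1,m,n)$, and $r=0$ for output constraints and $L_2$ gain bounds. Our **contributions** are the following.

- We construct Sweep-DeepSDP, which has the same feasible multipliers as DeepSDP for every quadratic specification (Theorems 1 and 2). For neuron-wise abstractions, which include those used in the experiments of [2], its LMIs have size at most $n+r+2$. Low-rank weights and narrow neighboring layers reduce the size further.
- We prove a matching lower bound for all $n\ge1$ and $0\le r\le n$ (Theorem 3). It applies to arbitrary semidefinite lifts, and for $r<n$ it holds for generic weights.
- We show that Chordal-DeepSDP-2 can fail to certify a property that DeepSDP certifies, even with one neuron per layer (Theorem 4).

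### A. Related Work

SDP relaxations for network verification were developed in [3], [1]. Newton and Papachristodoulou [4] and Batten et al. [5] decomposed them into blocks on two consecutive layers, and recent work such as [6] uses the same blocks. For Lipschitz estimation, layer-wise conditions have been derived from chordal sparsity [7], dynamic programming [8], and block Cholesky factorization [9]. The quadratic value functions of [8] are the layer-wise counterpart of our auxiliary variables. Other methods gain scalability by changing the relaxation [10], [11]. To our knowledge, the smallest lossless block sizes previously available for dense deep networks were $2n+1$ without coupling and $3n+1$ in general.

Our construction draws on established ideas. Changes of basis that expose sparsity appear in [12], and transfer variables between LMIs appear in [13]. Tang and Toh [14] use partial sums to decompose SDPs with sparse plus low-rank data. Their bounds add to the treewidth of the sparse part, which for the layer pattern is already about $2n$. Balada Gaggioli, Henrion, and Korda [15] propagate low-dimensional states through moment hierarchies, taking layer outputs as the states of a network. Describing a state as the information shared by past and future is standard in trellis theory [16]. What we add is a state *inside* a layer that is no larger than the layer, apart from the coupling and constant terms.

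For the lower bound we use the semidefinite extension degree of Averkov [18], who built on work of Fawzi [17], and its properties established by Scheiderer [19]. Our use of a large kernel with a transversality condition is modeled on the graph parameters of Colin de Verdière [20]. Lower bounds for reformulations by partial sums appear in [21]; those concern treewidth and do not cover general lifts.

## II. Background and Problem Formulation

Consider a network with $K\ge2$ layers,
$$x_{k+1}=\phi(W_kx_k+b_k)\quad(1\le k<K),\qquad f(x_1)=W_Kx_K+b_K,$$
where $x_k\in\mathbb R^{n_k}$ and $\phi$ acts entrywise. Put $N=\sum_k n_k$ and $n=\max_k n_k$. We treat $\mathbf x=(x_1,\dots,x_K)$ and $\mathbf z=(\mathbf x,a)\in\mathbb R^{N+1}$ as free variables, with $a=1$ on trajectories of the network, and define
$$u_k=W_{k-1}x_{k-1}+b_{k-1}a\quad(k\ge2),\qquad y=W_Kx_K+b_Ka .$$
We identify a symmetric matrix $M$ with the quadratic form $M[v]=v^\top Mv$, and a linear form with its coefficient vector. The notation $\langle\cdots\rangle$ means the span in $\mathbb R^{N+1}$ of the listed linear forms, where a vector of forms contributes all its entries.

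### A. The DeepSDP Verification Problem

The specification is $S[x_1,f(x_1),1]\le0$ for all $x_1\in\mathcal X$. DeepSDP abstracts the input set and the activations by *quadratic constraints* (QCs) $P(\gamma)$ and $Q_k(\gamma)$. These forms depend affinely on multipliers $\gamma$ in a polyhedron $\Gamma$, and are nonnegative on all trajectories that start in $\mathcal X$. Set
$$Z(\gamma)[\mathbf z]=P(\gamma)[x_1,a]+\sum_{k=2}^KQ_k(\gamma)[u_k,x_k,a]+S[x_1,y,a].\tag{1}$$
DeepSDP asks for a point of
$$\mathcal F=\{\gamma\in\Gamma: Z(\gamma)\preceq0\}.\tag{2}$$
Evaluating (1) on trajectories shows that any such point certifies the specification.

Let $S_{xy}\in\mathbb R^{n_1\times m}$ be the input-output block of $S$. The *coupling rank* is $r=\operatorname{rank}(S_{xy}W_K)$. In Section III the other blocks of $S$ may depend affinely on $\gamma$, which accommodates reachability problems and QCs on the final output.

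General forms $Q_k$ are the adjacent-layer abstractions of [2]. We call them *neuron-wise* if $Q_k=\sum_iQ_{k,i}[u_{k,i},x_{k,i},a]$. Sector constraints with diagonal multipliers and interval constraints are neuron-wise. Our main example is the *standard ReLU instance* [1]. Given a box $\mathcal X=[\underline x_1,\overline x_1]$ and valid bounds $\underline x_k\le x_k\le\overline x_k$, put $\beta_{k,i}=(x_{k,i}-\underline x_{k,i}a)(\overline x_{k,i}a-x_{k,i})$ and
$$\begin{aligned}
P&=\textstyle\sum_i\mu_{1,i}\beta_{1,i},\\
Q_{k,i}&=\mu_{k,i}\beta_{k,i}+2\lambda_{k,i}x_{k,i}(u_{k,i}-x_{k,i})+2\nu_{k,i}a(x_{k,i}-u_{k,i})+2\eta_{k,i}ax_{k,i},
\end{aligned}\tag{3}$$
with $\gamma=(\mu,\lambda,\nu,\eta)\ge0$ and $S$ fixed.

### B. Chordal Sparsity and Extension Degree

A graph is *chordal* if it has no induced cycle of length at least four.

**Lemma 1** ([22]). *If $X\preceq0$ has its off-diagonal nonzero entries on the edges of a chordal graph, then $X$ is a sum of negative semidefinite matrices, each supported on a maximal clique.*

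Let $\mathcal V_k$ be the index set of $x_k$. For $K\ge3$, the main theorem of [2] applies Lemma 1 to $Z(\gamma)$ with the cliques
$$\mathcal C_k=\mathcal V_k\cup\mathcal V_{k+1}\cup\mathcal V_K\cup\{N+1\},\qquad 1\le k\le K-2 .$$
The resulting program is *equivalent* to DeepSDP, meaning that the projection of its feasible set onto $\gamma$ is $\mathcal F$.

The best block size under this notion of equivalence is the *semidefinite extension degree* $\operatorname{sxd}(\mathcal F)$. It is the least $d$ such that $\mathcal F$ is an affine image of a set defined by finitely many LMIs of size at most $d$.

**Lemma 2** ([18]; [19, Lemma 1.4, Propositions 1.6 and 1.7]).

1. *The cone $\mathbb S^d_+$ of positive semidefinite $d\times d$ matrices has $\operatorname{sxd}(\mathbb S_+^d)=d$.*
2. *Affine images, affine preimages, finite intersections, and finite Minkowski sums preserve the property $\operatorname{sxd}\le d$.*
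3. *If $\mathcal A$ is convex, its closed conic hull has $\operatorname{sxd}$ at most $\max\{2,\operatorname{sxd}(\mathcal A)\}$.*

## III. Network Verification with Sweep-DeepSDP

We first observe that a better chordal extension will not help.

**Remark 1.** Take a standard ReLU instance with all $n_k=n$ and no zero weights. If $K\ge4$, divide the layers into two consecutive runs of length at least two. In the sparsity graph of $Z$, contract the $i$th neurons of each run to one vertex, for every $i$. Together with vertex $N+1$, this gives a complete minor on $2n+1$ vertices. If $K\ge6$ and $S_{xy}W_K$ has no zero entry, three runs give one on $3n+1$ vertices, even when $r=1$. Since treewidth is minor-monotone, every chordal extension has a clique of the respective size.

The sparsity graph does not record that a neuron sees the previous layer only through its own pre-activation. Suppose we have processed the first $j$ neurons of layer $k$. Their pre-activations are no longer needed, and their outputs matter only through their contribution to $W_kx_k$. Thus each step discards one linear form as it adds another.

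To handle the coupling, let the columns of $C\in\mathbb R^{n_1\times r}$ be an orthonormal basis of the range of $S_{xy}W_K$, and put
$$c=C^\top S_{xy}W_Kx_K\in\mathbb R^r .$$
Then $x_1^\top S_{xy}W_Kx_K=x_1^\top Cc$. Hence $P[x_1,a]+S[x_1,y,a]-S[0,y,a]$ is a quadratic form in $(x_1,c,a)$.

Now divide each layer into groups of consecutive neurons, and number all groups $t=1,\dots,p$ from input to output. We use the conventions $u_1=0$ and $W_0=0$. The grouping is *admissible* if
$$Z(\gamma)=M_1(\gamma)+\dots+M_{p+1}(\gamma),\qquad M_{p+1}[\mathbf z]=S[0,y,a],\tag{4}$$
where each $M_t$ with $t\le p$ is affine in $\gamma$ and is a quadratic form in $c$, $a$, and the $u_{k,i},x_{k,i}$ of group $t$.

One group per layer is always admissible. For neuron-wise QCs, the hidden layers may be grouped arbitrarily. So may the input layer if it is *separable*, meaning that the $x_1$-blocks of $P(\gamma)$ and $S$ are diagonal. This is the case for a box with an output constraint or an $L_2$ gain bound.

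The *state* after $j$ neurons of layer $k$ is
$$s_{k,j}=\Big((W_{k-1}x_{k-1})_{j+1:n_k},\ \ \sum_{i\le j}x_{k,i}W_ke_i,\ \ c,\ \ a\Big).\tag{5}$$
If group $t$ consists of neurons $j+1,\dots,j+g$ of layer $k$, define
$$\mathcal B_t=\langle s_{k,j},\,x_{k,j+1},\dots,x_{k,j+g}\rangle,\qquad \mathcal S_t=\langle s_{k,j+g}\rangle .$$
Also set $\mathcal B_{p+1}=\mathcal S_p=\langle W_Kx_K,a\rangle$ and $\mathcal S_0=\mathcal S_{p+1}=\{0\}$. The subspaces $\mathcal B_t$ take the place of cliques, and the $\mathcal S_t$ take the place of their overlaps.

**Lemma 3.** *For $1\le t\le p+1$, the subspace $\mathcal B_t$ contains $\mathcal S_{t-1}$, $\mathcal S_t$, and the range of $M_t(\gamma)$. For $t\le p$,*
$$\mathcal B_t\cap(\mathcal B_{t+1}+\dots+\mathcal B_{p+1})=\mathcal S_t .$$

We also need the two-clique case of Lemma 1 in coordinate-free form.

**Lemma 4.** *Let $A,A'$ be symmetric matrices with ranges in subspaces $\mathcal A,\mathcal A'$, and suppose $A+A'\preceq0$. Then some symmetric $V$ with range in $\mathcal A\cap\mathcal A'$ satisfies $A+V\preceq0$ and $A'-V\preceq0$.*

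Both lemmas are proved in Appendix A. Let the columns of $U_t$ and $F_t$ be orthonormal bases of $\mathcal B_t$ and $\mathcal S_t$. These matrices do not depend on $\gamma$. Writing $V_t=F_tX_tF_t^\top$ and $V_0=V_{p+1}=0$, we define **Sweep-DeepSDP** as
$$\begin{aligned}
\text{find}\quad&\gamma\in\Gamma,\quad X_t\in\mathbb S^{\dim\mathcal S_t}\quad(1\le t\le p)\\
\text{subject to}\quad&U_t^\top\big(M_t(\gamma)+V_t-V_{t-1}\big)U_t\preceq0\quad(1\le t\le p+1).
\end{aligned}\tag{6}$$

**Theorem 1.** *Let $\rho_k=\operatorname{rank}W_k$ and $w=\max_{2\le k\le K}\min\{n_k,\rho_{k-1}+\rho_k\}$, so that $w\le n$.*

1. *For any admissible grouping, the LMI of the group $j+1,\dots,j+g$ in layer $k$ has size at most*
$$\min\{\rho_{k-1},n_k-j\}+\min\{\rho_k,j\}+g+r+1,$$
*and the last LMI has size $\rho_K+1$. If $K\ge3$, no LMI is larger than $\max_k|\mathcal C_k|$.*
2. *For neuron-wise QCs, take the input as one group and each hidden neuron as its own group. Then every LMI has size at most*
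$$\max\{w+2,\;n_1+1\}+r\ \le\ n+r+2 .$$
*If the input is separable and is also split into single neurons, the bound is $w+r+2$.*

*Proof.* The $t$th LMI has size $\dim\mathcal B_t$. The first block of (5) spans at most $\min\{\rho_{k-1},n_k-j\}$ dimensions, and the second spans at most $\min\{\rho_k,j\}$. This gives the formula. Moreover, $\mathcal B_t$ involves only $x_{k-1},x_k,x_K,a$, whose indices lie in one of the cliques $\mathcal C_1,\dots,\mathcal C_{K-2}$.

For part 2, the two minima sum to at most $w$ when $k\ge2$, and to at most $\rho_1\le w$ when $k=1$. An undivided input gives size at most $n_1+r+1$. Finally, $\rho_K\le w$. ∎

**Theorem 2.** *For every admissible grouping, Sweep-DeepSDP is equivalent to DeepSDP: $\gamma\in\mathcal F$ if and only if $\gamma$ and some $X_1,\dots,X_p$ solve (6).*

*Proof.* By Lemma 3, the matrix $Y_t=M_t+V_t-V_{t-1}$ has range in $\mathcal B_t$. The $t$th constraint therefore says that $Y_t\preceq0$. Since $\sum_tY_t=Z(\gamma)$, a solution of (6) gives $\gamma\in\mathcal F$.

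Conversely, let $\gamma\in\mathcal F$. We construct $V_1,\dots,V_p$ in order while maintaining
$$(M_t-V_{t-1})+(M_{t+1}+\dots+M_{p+1})\preceq0,$$
which holds for $t=1$. Apply Lemma 4 to the two bracketed terms, with subspaces $\mathcal B_t$ and $\mathcal B_{t+1}+\dots+\mathcal B_{p+1}$. By Lemma 3, the resulting $V_t$ has range in $\mathcal S_t$, so $V_t=F_tX_tF_t^\top$ for some $X_t$. The two conclusions of Lemma 4 are $Y_t\preceq0$ and the displayed inequality for $t+1$. After step $p$, the latter reads $Y_{p+1}\preceq0$. ∎

In particular, any objective in $\gamma$ has the same optimal value over (2) and (6). No strict feasibility assumption is needed.

## IV. Limits of Lossless Decomposition

We now show that Theorem 1 cannot be improved in terms of $n$ and $r$. We then turn to the double decomposition of [2].

### A. Optimality of the Block Size

**Theorem 3.** *Let $n\ge1$, $0\le r\le n$, and $K\ge6n+18$, and consider ReLU networks with $n_1=\dots=n_K=m=n$. There are weights $W_1,\dots,W_K$ with the following property. For all biases, input boxes, and valid interval bounds, some specification $S$ of coupling rank $r$ makes the standard ReLU instance feasible with*
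$$\operatorname{sxd}(\mathcal F)=n+r+2 .$$
*If $r<n$, then all weights outside a proper algebraic subset have this property.*

The proof is in Appendix B. We construct a feasible $\gamma_0$ for which $Z(\gamma_0)$ has a kernel of dimension $d=n+r+2$. We arrange that changing the multipliers produces, on this kernel and up to scaling, an open set of quadratic forms around a rank-one form. Any representation of $\mathcal F$ then yields one of $\mathbb S_+^d$, to which Lemma 2 applies.

**Remark 2.** The lower bound persists if further QCs with their own multipliers are added, or if $\lambda$ may take either sign. The standard feasible set is then the intersection of the new one with a polyhedron, so Lemma 2 applies.

### B. Double Decomposition

Chordal-DeepSDP-2 keeps $\mathcal C_1$ and replaces each $\mathcal C_k$ with $2\le k\le K-2$ by the two sets
$$\mathcal V_k\cup\mathcal V_{k+1}\cup\{N+1\},\qquad\mathcal V_K\cup\{N+1\}.$$
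It requires $Z(\gamma)$ to be a sum of negative semidefinite matrices supported on these sets. Its equivalence with DeepSDP is conjectured in [2, Remark 2].

For $K\ge4$, this index range leaves no set containing both $\mathcal V_{K-1}$ and $\mathcal V_K$. So that our counterexample does not rely on this omission, we also allow a summand on $\mathcal C_{K-2}$. This can only enlarge the feasible set.

**Theorem 4.** *The enlarged program is equivalent to DeepSDP when $r=0$. For every $K\ge5$, there is a standard ReLU instance with $n=r=1$ for which DeepSDP is feasible and the enlarged program is not. It remains infeasible when any valid input or adjacent-layer QCs are added.*

*Proof.* If $r=0$, use one group per layer. Each matrix $Y_t$ in the proof of Theorem 2 is then supported on an allowed set. This recovers the familiar layer-wise decomposition.

For the counterexample, let all weights be $1$, all biases be $0$, and all intervals be $[0,1]$. Take
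$$S[x_1,y,a]=(y-x_1)^2+(K-1)(y^2-x_1^2)-\tfrac12a^2 .$$
With every $\lambda_{k,1}=K-1$ and the other multipliers zero,
$$Z(\gamma)[\mathbf z]=(x_K-x_1)^2-(K-1)\sum_{k=2}^K(x_k-x_{k-1})^2-\tfrac12a^2\le0$$
by Cauchy–Schwarz. Thus DeepSDP is feasible.

Let $\zeta$ be uniform on $\{0,1\}$, and let $\Sigma_0$ be the second moment matrix of the trajectory $(\zeta,\dots,\zeta,1)$. Obtain $\Sigma$ from $\Sigma_0$ by setting the entries $(1,K)$, $(2,K)$, and their transposes to zero. On $\mathcal C_1$, the matrix $\Sigma$ is the second moment matrix of $(\zeta,\zeta,1-\zeta,1)$. On every other allowed set it agrees with $\Sigma_0$, because $K\ge5$. Hence $\Sigma$ is positive semidefinite on each allowed set, and feasibility would imply $\operatorname{tr}(Z(\gamma)\Sigma)\le0$.

No input or adjacent-layer QC involves the modified entries. Each therefore pairs with $\Sigma$ as it does with $\Sigma_0$, that is, nonnegatively. The specification contributes $1+0-\frac12$. So $\operatorname{tr}(Z(\gamma)\Sigma)\ge\frac12$ for all $\gamma\in\Gamma$, a contradiction. ∎

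## V. Block Sizes for the Cart-Pole Networks

The networks in [2] have four inputs, four outputs, and hidden width $10$ or $40$. Thus $r\le4$ for every quadratic specification and every time horizon. The table lists the resulting bounds on the largest LMI.

| Lossless formulation | Specifications | Width $n$ | Cart10 | Cart40 |
|---|---|---|---|---|
| Chordal-DeepSDP [2] | all | $3n+1$ | 31 | 121 |
| Two-layer blocks [4], [5] | $r=0$ | $2n+1$ | 21 | 81 |
| Sweep-DeepSDP | all | $n+r+2$ | 16 | 46 |
| Sweep-DeepSDP | $r=0$ | $n+2$ | 12 | 42 |

## VI. Discussion

Our results concern block size, and we have not measured solver times. Smaller groups mean more LMIs and more auxiliary variables. For uniform width and $r=0$, groups of $g$ neurons give $\lceil n/g\rceil$ LMIs of size at most $n+g+1$ per layer. In the cubic cost model used in [2], the choice $g=n/2$ costs about $6.75n^3$ per layer. This compares with $8n^3$ for two-layer blocks and $27n^3$ for Chordal-DeepSDP, whereas $g=1$ costs order $n^4$.

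The gain is larger for a wide layer between narrow ones. Its single-neuron LMIs have size at most $n_{k-1}+n_{k+1}+r+2$, so in this model its cost is linear in $n_k$ instead of cubic.

Theorem 3 applies to programs that preserve the set of feasible multipliers. It does not restrict algorithms that only decide feasibility, and particular specifications may admit smaller blocks. We do not know whether the generic lower bound already holds at a depth independent of $n$.

## VII. Conclusion

For DeepSDP with neuron-wise abstractions, width $n$, and coupling rank $r$, the optimal worst-case LMI size of an equivalent semidefinite program is exactly $n+r+2$. Sweep-DeepSDP attains this size by carrying a quadratic function of a small state from neuron to neuron. That state includes the $r$ coupling directions, which Chordal-DeepSDP-2 drops at the cost of exactness.

## Appendix A. Proofs of Section III

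*Proof of Lemma 3.* From (5) we have $\langle s_{k,n_k}\rangle=\langle s_{k+1,0}\rangle$ for $k<K$. So for $2\le t\le p$, the subspace $\mathcal B_t$ is spanned by $\mathcal S_{t-1}$ and the coordinates of group $t$. The entries of $s_{k,j+g}$ are linear combinations of those of $s_{k,j}$ and of $x_{k,j+1},\dots,x_{k,j+g}$, so $\mathcal S_t\subseteq\mathcal B_t$. Every linear form on which $M_t$ depends lies in $\mathcal B_t$, and hence so does its range. The cases $t=1$ and $t=p+1$ of these inclusions follow from the definitions.

Fix $t\le p$, with group $t$ in layer $k$. Let $\mathcal P$ and $\mathcal R$ be the spans of the coordinates in groups $1,\dots,t$ and $t+1,\dots,p$ respectively. Then
$$\mathbb R^{N+1}=\mathcal P\oplus\mathcal R\oplus\langle a\rangle .$$
Write $\mathcal S_t=\mathcal S^\circ+\langle c,a\rangle$, where $\mathcal S^\circ\subseteq\mathcal P$ is spanned by the first two blocks of the state.

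We have $\langle c\rangle\subseteq\langle W_Kx_K\rangle\subseteq\mathcal S^\circ+\mathcal R$. Indeed, if $k<K$ then $\langle x_K\rangle\subseteq\mathcal R$. If $k=K$, then $W_Kx_K$ is the second block of the state plus terms in $\mathcal R$. Together with the first paragraph, this gives
$$\mathcal B_t\subseteq\mathcal P+\langle c,a\rangle,\qquad \mathcal B_{t+1}+\dots+\mathcal B_{p+1}\subseteq\mathcal S_t+\mathcal R=\mathcal S^\circ\oplus\mathcal R\oplus\langle a\rangle .$$
Let $v$ lie in the intersection of the two left-hand sides. After subtracting an element of $\langle c,a\rangle$, it lies in $\mathcal P\cap(\mathcal S^\circ\oplus\mathcal R\oplus\langle a\rangle)=\mathcal S^\circ$. Thus $v\in\mathcal S_t$. The reverse inclusion holds because $\mathcal S_t\subseteq\mathcal B_t\cap\mathcal B_{t+1}$. ∎

*Proof of Lemma 4.* Extend a basis of $\mathcal A\cap\mathcal A'$ to a basis of $\mathcal A$, and separately to a basis of $\mathcal A'$. The union is linearly independent; let it form the columns of $T$. Then $A=T\tilde AT^\top$ and $A'=T\tilde A'T^\top$, where $\tilde A$ and $\tilde A'$ are supported on the index sets of the two bases. Since $T$ has full column rank, $\tilde A+\tilde A'\preceq0$.

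A union of two cliques is chordal. Lemma 1 therefore gives $A+A'=Y+Y'$, where $Y,Y'\preceq0$ have ranges in $\mathcal A,\mathcal A'$ respectively. The matrix $V=Y-A=A'-Y'$ has the required properties. ∎

## Appendix B. Proofs of Section IV

### A. Results for Theorem 3

Throughout, $n,r,K$ are as in Theorem 3. For $k\ge2$ let $h_{k,i}=x_{k,i}(W_{k-1}x_{k-1})_i$. Given real parameters $\lambda_{k,i}$ and $\delta_{k,i}$, with $\lambda_{1,i}=0$, define
$$H[\mathbf x]=\sum_{k\ge1,\,i}\delta_{k,i}x_{k,i}^2-2\sum_{k\ge2,\,i}\lambda_{k,i}h_{k,i}.\tag{7}$$
A *witness* for given weights consists of $\lambda$, $\delta$, and a quadratic form $R$ in $(x_1,x_K)$ such that:

- **(W1)** $W_1$ and $W_K$ are invertible, $\lambda\ge0$, $\delta>2\lambda$, and the off-diagonal block of $R$ has rank $r$.
- **(W2)** $G=H-R$ is positive semidefinite, and $\mathcal K=\ker G$ has dimension $n+r+1$.
- **(W3)** In the space of quadratic forms on $\mathcal K$, the convex cone generated by all $\pm x_{k,i}^2$ and $-h_{k,i}$ has the square of a linear form in its interior.
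- **(W4)** If $\mathbf x\in\mathcal K$ satisfies $x_1=x_K=0$, and $x_k\ge0$ and $x_k\ge W_{k-1}x_{k-1}$ for all $k\ge2$, then $\mathbf x=0$.

Lemma 6 below shows that a witness yields the lower bound. To find witnesses we use the following model.

**A model network.** Divide the layers into six consecutive *stages* $s=0,\dots,5$, each with at least $n+3$ layers. Let $s(k)$ be the stage of layer $k$, and let $k_s$ be the first layer of stage $s$.

For $1\le l\le n$, the pairs $i<j$ with $i+j\equiv l\pmod n$ are disjoint. Let $O^{(l)}$ be the orthogonal matrix obtained from $I_n$ by replacing rows $i,j$ with $(e_i\pm e_j)^\top/\sqrt2$ for each such pair. Assign a matrix $O_k$ to each layer so that every stage reads
$$I,\ I,\ O^{(1)},\dots,O^{(n)},\ I,\dots,I .$$
Put $\xi_k=O_k^\top x_k$, and call the sequence $(\xi_{k,i})_k$ *channel $i$*.

Let $\sigma_{s,i}=s/5$ for $s\ne4$, and $\sigma_{4,i}=(3+1/i)/5$. For $0<\varepsilon<1$ put
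$$\tau_{k,i}=(1-\varepsilon)\sigma_{s(k),i}+\varepsilon\frac{k-1}{K-1},\qquad \kappa_{k,i}=\frac1{\tau_{k,i}-\tau_{k-1,i}}\quad(2\le k\le K).$$
For each $i$, the sequence $\tau_{k,i}$ increases strictly from $0$ to $1$. To *cut before stage $s$* means to reset $\kappa_{k_s,1}$ to zero. After any cuts, consider
$$H[\mathbf x]=\sum_{k=2}^K\sum_{i=1}^n\kappa_{k,i}(\xi_{k,i}-\xi_{k-1,i})^2 .\tag{8}$$
If layers $k-1$ and $k$ lie in the same stage, then $\kappa_{k,i}$ does not depend on $i$. Otherwise $O_{k-1}=O_k=I$. Hence (8) has the form (7), with
$$W_{k-1}=3\,O_kO_{k-1}^\top,\qquad\lambda_{k,i}=\kappa_{k,i}/3,\qquad\delta_{k,i}=\kappa_{k,i}+\kappa_{k+1,i},$$
where $\kappa_{1,i}=\kappa_{K+1,i}=0$. Take $W_K=I$. No two consecutive $\kappa_{k,i}$ vanish, so $\delta>2\lambda$.

For $i\ge2$, Cauchy–Schwarz gives
$$\sum_k\kappa_{k,i}(\xi_{k,i}-\xi_{k-1,i})^2\ge(x_{K,i}-x_{1,i})^2,\tag{9}$$
with equality exactly when $\xi_{k,i}=v_i+\tau_{k,i}v_i'$ for some numbers $v_i,v'_i$.

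We use two subspaces of $\mathbb R^N$. In both, the channels $i\ge2$ have this affine form, and channel 1 is constant on each stage.

- For $r<n$, the subspace $\mathcal K_A$ has channel-1 values $(\alpha_1,\alpha_1,\alpha_1,\alpha_2,\alpha_2,\alpha_2)$, and $v_i'=0$ for $i>r+1$.
- For $r=n$, the subspace $\mathcal K_B$ has channel-1 values $(\alpha_1,\alpha_2,\alpha_2,\alpha_3,\alpha_3,-\alpha_1)$.

Each has dimension $n+r+1$, with the free parameters among $\alpha,v,v'$ as coordinates. By Lemma 5 below, we may fix $\varepsilon>0$ so that on the relevant subspace
$$\operatorname{span}\{x_{k,i}^2\}=\{\text{quadratic forms with no monomial }\alpha_j\alpha_l,\ j\ne l\}.\tag{10}$$

*Proof of Theorem 3.* Theorems 1 and 2 give $\operatorname{sxd}(\mathcal F)\le n+r+2$. By Lemma 6, it remains to find witnesses.

**Case $r=n$.** Cut the model before stages 1, 3, and 5, and take
$$R=\sum_{i\ge2}(x_{K,i}-x_{1,i})^2-(x_{K,1}+x_{1,1})^2 .$$
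Its off-diagonal block is $-I$, so (W1) holds. By (8) and (9), $H-R\succeq0$ with kernel $\mathcal K_B$. This is (W2).

At the three cuts, the forms $-h_{k_s,1}$ restrict to $-3\alpha_1\alpha_2$, $-3\alpha_2\alpha_3$, and $3\alpha_1\alpha_3$. By (10), the cone in (W3) contains every form whose coefficients on these three monomials have signs $-,-,+$. So $(\alpha_1-\alpha_2+\alpha_3)^2$ lies in its interior.

For (W4), the condition $x_1=x_K=0$ forces $v=v'=0$ and $\alpha_1=0$. The inequalities at the second layer of stage 1 give $\alpha_2\ge0$ and $\alpha_2\ge3\alpha_2$, so $\alpha_2=0$. Stage 3 gives $\alpha_3=0$ in the same way.

**Case $r<n$.** Regard $\theta=(W,\lambda,\delta)$ as free parameters, subject only to $\lambda_{k_3,1}=0$.

*Step 1: a rational family of subspaces.* Suppose the principal block of $H$ on layers $2,\dots,K-1$ is invertible. Let $\hat H$ be the Schur complement of this block, which is a form in $(x_1,x_K)$. Let $B$ be its off-diagonal block. Let $J(x_1,x_K)$ be the unique $\mathbf x$ with the given end layers such that $H\mathbf x$ vanishes on layers $2,\dots,K-1$.

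Let $E$ consist of the last $n-1-r$ columns of $I_n$. Suppose also that $B_0=E^\top BE$ is invertible, and put
$$L=E^\top B^\top,\qquad L'=B_0^{-1}E^\top B,\qquad\mathcal K(\theta)=\{J(x_1,x_K):Lx_1+L'x_K=0\}.$$
When $r=n-1$, the matrices $L,L'$ are empty and there is no constraint. Since $L'E=I$, the vector $x_1$ and the first $r+1$ entries of $x_K$ are coordinates on $\mathcal K(\theta)$. So this space has dimension $n+r+1$ and a basis that is rational in $\theta$.

Consider the conditions:

- (a) $W_1$, $W_K$, the interior block of $H$, and $B_0$ are invertible, and $\operatorname{rank}B\ge n-1$.
- (b) The forms $x_{k,i}^2$, together with $h_{k_3,1}$, span all quadratic forms on $\mathcal K(\theta)$.

*Step 2: the conditions hold generically.* Take the model with a single cut, before stage 3. If $x_1=x_K=0$ and (8) vanishes, then $\mathbf x=0$. Thus the interior block is positive definite, and $J$ minimizes $H$ for given end layers. By (9),
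$$\hat H=\sum_{i\ge2}(x_{K,i}-x_{1,i})^2,\qquad B=-\operatorname{diag}(0,1,\dots,1).$$
It follows that (a) holds, $L'=-L=E^\top$, and $\mathcal K(\theta)=\mathcal K_A$. On this space $h_{k_3,1}=3\alpha_1\alpha_2$, so (10) gives (b).

Choose determinants and minors that certify (a) and (b) at this point. They are rational functions of $\theta$ that are defined and nonzero there. Multiplying their numerators and denominators gives a nonzero polynomial $\Psi$ such that $\Psi(\theta)\ne0$ implies (a) and (b).

The weights $W$ with $\Psi(W,\cdot,\cdot)\equiv0$ form a proper algebraic set. Fix any $W$ outside it. Consider the parameters $(\lambda,\delta)$ for which every free $\lambda_{k,i}$ is positive, $\delta>2\lambda$, and $H\succ0$. They form an open set, which is nonempty because $\delta$ may be taken large. Choose a point of it with $\Psi\ne0$.

*Step 3: the witness.* We claim that $\operatorname{rank}B=n-1$. By the block inverse formula, inverting a positive definite $2\times2$ block matrix preserves the rank of its off-diagonal block. Split $H$ between layers $k_3-1$ and $k_3$. Its off-diagonal block has rank at most $n-1$, since $\lambda_{k_3,1}=0$. Hence the $(1,K)$ block of $H^{-1}$ has rank at most $n-1$. This is the off-diagonal block of $\hat H^{-1}$, so $\operatorname{rank}B\le n-1$. Condition (a) gives equality.

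Define
$$R[x_1,x_K]=\hat H[x_1,x_K]-\|Lx_1+L'x_K\|^2 .$$
Its off-diagonal block is $B-BEB_0^{-1}E^\top B$, which is the Schur complement of $B_0$ in $B$ padded with zeros. Its rank is $(n-1)-(n-1-r)=r$, so (W1) holds. Next,
$$(H-R)[\mathbf x]=H[\mathbf x-J(x_1,x_K)]+\|Lx_1+L'x_K\|^2$$
is positive semidefinite with kernel $\mathcal K(\theta)$. This gives (W2). It also gives (W4), because $J(0,0)=0$.

For (W3), let $\mathcal L$ be the span of the $x_{k,i}^2$ on $\mathcal K(\theta)$. If $\mathcal L$ contains all quadratic forms, we are done. Otherwise, (b) shows that $\mathcal L=\ker\psi$ for a nonzero linear functional $\psi$. With a suitable sign of $\psi$, the cone in (W3) contains $\{\psi\ge0\}$. The positive definite form $\|\mathbf x\|^2$ lies in $\mathcal L$, so some nearby positive definite form has $\psi>0$. That form is a sum of squares, and one of these squares has $\psi>0$. This proves (W3). ∎

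### B. Supporting Lemmas

**Lemma 5.** *Equation (10) holds on $\mathcal K_A$ and on $\mathcal K_B$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Each layer involves only one $\alpha_j$, so the left side of (10) is contained in the right side. In the coordinates $\alpha,v,v'$, the coefficients of $x_{k,i}^2$ are polynomials in $\varepsilon$. Since rank is lower semicontinuous, it suffices to prove equality at $\varepsilon=0$.

At $\varepsilon=0$, the vector $\xi_k$ equals a fixed vector $\zeta_s$ of linear forms throughout stage $s$. By the choice of the $O_k$, the span contains $\zeta_{s,i}^2$ and $(\zeta_{s,i}\pm\zeta_{s,j})^2$. It therefore contains every product $\zeta_{s,i}\zeta_{s,j}$. For $i,j\ge2$ this product is
$$v_iv_j+\sigma_{s,j}v_iv'_j+\sigma_{s,i}v'_iv_j+\sigma_{s,i}\sigma_{s,j}v'_iv'_j .$$
Stages 0, 1, and 2 yield $v_iv_j$, $\;v_iv_j'+v_i'v_j$, and $v_i'v_j'$ by interpolation. If $i\ne j$, then $\sigma_{4,i}\ne\sigma_{4,j}$, so stage 4 separates $v_iv'_j$ from $v'_iv_j$.

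Finally, each $\alpha_j$ equals $\pm\zeta_{s,1}$ for at least two stages $s$. These stages yield $\alpha_j^2$, and $\alpha_j(v_i+\sigma_{s,i}v'_i)$ for two distinct values of $\sigma_{s,i}$. Hence they yield $\alpha_jv_i$ and $\alpha_jv_i'$. ∎

**Lemma 6.** *Suppose the weights have a witness. Then for all biases and interval bounds, some $S$ of coupling rank $r$ makes the standard ReLU instance feasible with $\operatorname{sxd}(\mathcal F)\ge n+r+2$.*

*Proof.* We construct $S$ and $\gamma_0=(\mu,\lambda,\nu,\eta)$ satisfying the hypothesis of Lemma 7. Take $\lambda$ from the witness and $\mu=\delta-2\lambda>0$. Since $W_K$ is invertible, we may choose $S$ so that
$$S[x_1,y,a]=R[x_1,x_K]+2a\,\ell(x_1,x_K)+\omega_0a^2$$
for any linear form $\ell$ and any number $\omega_0$. Its coupling rank is $r$. By (1), (3), and (7),
$$Z(\gamma_0)[\mathbf z]=-G[\mathbf x]+2a\,q^\top\mathbf x+\omega a^2,$$
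where $\omega$ can be set freely through $\omega_0$, and
$$q^\top\mathbf x=q_0^\top\mathbf x+\ell(x_1,x_K)+\sum_{k\ge2}\Big(\eta_k^\top x_k+\nu_k^\top(x_k-W_{k-1}x_{k-1})\Big).$$
Here $q_0$ does not depend on $\ell,\eta,\nu$.

*Choice of the linear terms.* By (W4) and Farkas' lemma, every linear form on $\mathcal K$ is a nonnegative combination of the entries of $\pm x_1$, $\pm x_K$, $x_k$, and $x_k-W_{k-1}x_{k-1}$ for $k\ge2$. Start with all entries of $\eta$ and $\nu$ equal to $1$. By increasing them and choosing $\ell$, we can therefore make $q\perp\mathcal K$.

Let $\mathbf x^\dagger=(-W_1^{-1}b_1,0,\dots,0)$. The $N-n$ forms $x_{k,i}$ with $k\ge2$ are linearly dependent on $\mathcal K$, because $N-n>2n+1$. Moving $\eta$ slightly along such a dependence changes $q$ but preserves $\eta>0$ and $q\perp\mathcal K$. We may therefore assume that $q\ne G\mathbf x^\dagger$.

Since $q\perp\ker G$, we can write $q=G\mathbf x^0$. Choose $\omega=-G[\mathbf x^0]$. Then
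$$Z(\gamma_0)[\mathbf z]=-G[\mathbf x-a\mathbf x^0]\le0,$$
so $\gamma_0\in\mathcal F$. The kernel of $Z(\gamma_0)$ is $\mathcal N=\{(\mathbf x,a):G\mathbf x=aq\}$, which has dimension $n+r+2$.

*The cone of perturbations.* Let $\mathcal T$ be the convex cone of Lemma 7. Since $Z(\gamma_0)$ vanishes on $\mathcal N$, this cone contains the restriction of $-\partial Z/\partial\gamma_j$ for every multiplier $\gamma_j$. It also contains the opposite form whenever that multiplier is positive at $\gamma_0$. In particular, it contains $\pm ax_{k,i}$ and $\pm au_{k,i}$ for $k\ge2$.

A point of $\mathcal N$ at which all these $x_{k,i}$ and $u_{k,i}$ vanish has $\mathbf x=a\mathbf x^\dagger$. Then $aG\mathbf x^\dagger=aq$, so $a=0$ and the point is zero. Hence these linear forms span the dual of $\mathcal N$, and $\mathcal T$ contains the product of $a$ with every linear form.

Such products are exactly the quadratic forms on $\mathcal N$ that vanish on the hyperplane $\{a=0\}=\mathcal K\times\{0\}$. So $\mathcal T$ is the full preimage of its image under restriction to this hyperplane. That image contains $\pm x_{k,i}^2$, from $\mu>0$, and $2x_{k,i}^2-2h_{k,i}$, from $\lambda$. It therefore contains the cone in (W3).

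Extend the linear form given by (W3) to $\mathcal N$. Its square is interior to $\mathcal T$, and Lemma 7 applies. ∎

**Lemma 7.** *Let $\gamma_0\in\mathcal F$, and let $\mathcal N=\ker Z(\gamma_0)$ have dimension $d\ge3$. Suppose the cone*
$$\mathcal T=\{-t\,Z(\gamma)|_{\mathcal N}:\ t\ge0,\ \gamma\in\Gamma\}$$
*of quadratic forms on $\mathcal N$ has the square of a linear form in its interior. Then $\operatorname{sxd}(\mathcal F)\ge d$.*

*Proof.* Identify the quadratic forms on $\mathcal N$ with $\mathbb S^d$. Let $\mathcal D\subseteq\mathbb S^d_+$ be the closed conic hull of $\{-Z(\gamma)|_{\mathcal N}:\gamma\in\mathcal F\}$. By Lemma 2, $\operatorname{sxd}(\mathcal D)\le\max\{2,\operatorname{sxd}(\mathcal F)\}$.

Suppose $\gamma\in\Gamma$ and $Z(\gamma)|_{\mathcal N}\prec0$, and put $\gamma_\epsilon=(1-\epsilon)\gamma_0+\epsilon\gamma$. For small $\epsilon>0$, the block of $Z(\gamma_\epsilon)$ on $\mathcal N^\perp$ is negative definite. Its Schur complement is $\epsilon Z(\gamma)|_{\mathcal N}+O(\epsilon^2)\prec0$. Thus $\gamma_\epsilon\in\mathcal F$, and $Z(\gamma_\epsilon)|_{\mathcal N}=\epsilon Z(\gamma)|_{\mathcal N}$. It follows that $\mathcal D$ contains every positive definite element of $\mathcal T$.

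Let $\Omega$ be the set of unit vectors $v$ with $vv^\top$ interior to $\mathcal T$. By hypothesis, $\Omega$ is a nonempty open subset of the sphere. For $v\in\Omega$ and small $\epsilon>0$, the matrix $vv^\top+\epsilon I$ lies in $\mathcal T$ and hence in $\mathcal D$. Since $\mathcal D$ is closed, $vv^\top\in\mathcal D$.

By compactness, there are orthogonal matrices $T_1,\dots,T_l$ such that the sets $T_j\Omega$ cover the sphere. The Minkowski sum $\sum_jT_j\mathcal DT_j^\top$ is a convex subcone of $\mathbb S_+^d$ containing every $vv^\top$, so it equals $\mathbb S^d_+$. Lemma 2 now gives
$$d=\operatorname{sxd}(\mathbb S^d_+)\le\operatorname{sxd}(\mathcal D)\le\max\{2,\operatorname{sxd}(\mathcal F)\}.$$
Since $d\ge3$, we conclude that $\operatorname{sxd}(\mathcal F)\ge d$. ∎
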